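# LOOK-AHEAD STOPPING RULES WITHOUT CLOSED SETS: SHARP BOUNDS FOR DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Look-ahead stopping rules are known to be optimal when their stopping sets cannot be left, a hypothesis which nondegenerate diffusions rarely meet. We ask what fixed-time information proves without it. For diffusions of any dimension satisfying a gradient bound, such as Brownian motion with a smooth Lipschitz drift, the value of a stopping problem is at most that of a one-dimensional Gaussian problem whose look-ahead gain has the same law at each time. This bound is attained. When the gradient bound is a contraction, it yields an explicit and best possible test for stopping in which the set may leak.

For Brownian motion in $d\ge2$ dimensions, with a nonnegative reward rate and a constant cost, means suffice: one should stop if the expected reward rate never exceeds $1/K_d$ of the cost. We find the best constant $K_d$; in particular $K_2=2\pi$ and $K_d\sim\sqrt{2\pi e}\,d$. The corresponding constant for the fixed-time look-ahead rule lies between $K_d$ and $1.18K_d$.

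## 1. INTRODUCTION

Let $X$ be a Markov process with semigroup $P_t$, started at $x$. Stopping in state $y$ pays $f(y)$, continuing costs $c(y)$ per unit time, and the discount rate is $\lambda\ge0$. If $\alpha$ is the generator applied to $f$ and Dynkin's formula holds, then the expected return of a bounded stopping time $\tau$ exceeds $f(x)$ by

$$E^x\int_0^\tau e^{-\lambda t}g(X_t)\,dt,\qquad g=\alpha-\lambda f-c. \tag{1}$$

We take (1) as the criterion and call $g$ the look-ahead gain. We call $x$ a *stopping state* if (1) is nonpositive for all bounded $\tau$.

Ross [17] considered the set $B=\{g\le0\}$ and the set $\bar B$ of states at which (1) is nonpositive for every constant $\tau$. Under regularity conditions he showed that first entry to either set is optimal if the set is *closed*, meaning that the process cannot leave it. This carried the monotone case of Chow and Robbins [5] into continuous time. The later work of Irle [12], Jensen [13], and Christensen and Irle [6] retains a pathwise hypothesis of this kind. But a nondegenerate diffusion can leave any set whose complement has interior. Fixed-time calculations then show that one should continue outside $\bar B$, and the monotone theory gives no reason to stop anywhere.

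Section 2 finds the largest value that a diffusion satisfying the gradient bound (3) can have, given the law of the gain at each fixed time. Section 3 turns this into an explicit, dimension-free substitute for closedness when the constant $\kappa$ in (3) is zero. Section 4 treats Brownian motion with a nonnegative reward rate and a constant cost, and obtains a guarantee for the rule based on $\bar B$ with no closedness assumption. Section 5 concerns ratio criteria. These results certify stopping states and bound values. They do not say that entry to $B$ or $\bar B$ is exactly optimal.

Section 2 builds on Borell's Gaussian inequality [4]. Comparisons of exit times appear there and in Neeman [15], and symmetrization for obstacle problems appears in [2] and [8]. Our comparison covers arbitrary stopping times and gains of both signs, and requires no symmetry of the process. Section 4 uses a form of Petrenko's formula [16]. The number $K_d$ is the constant for order two in Paley's problem on subharmonic functions, solved by Govorov [10] in the plane and by Dahlberg [7] in space. The additional step here is to show that the kernel of that formula is a mixture of heat kernels. To our knowledge Theorems 2.3, 3.2 and 4.4 are new.

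## 2. A COMPARISON THEOREM

We allow a time-dependent gain $\gamma(t,y)$ and a measure $m$ on $(0,\infty)$, and put

$$V=\sup_\tau E^x\int_{(0,\tau]}\gamma(t,X_t)\,m(dt), \tag{2}$$

the supremum being over bounded stopping times. We assume that $m(0,T]$ and $\int_{(0,T]}E^x|\gamma(t,X_t)|\,m(dt)$ are finite for every $T$. Criterion (1) is the case $\gamma=e^{-\lambda t}g$ with $m$ Lebesgue measure. Other choices of $m$ give finite horizons and terminal payments.

Let $X$ solve $dX=b(X)\,dt+\sigma(X)\,dW$ in $\mathbb R^d$. The coefficients are smooth, with bounded derivatives of all positive orders, and $\sigma$ may be degenerate. Write $Dh=\sigma^{T}\nabla h$, and suppose that for some real $\kappa$

$$|DP_th|\le e^{\kappa t}P_t|Dh|,\qquad h\in C_b^\infty,\ t>0. \tag{3}$$

If $\sigma$ is the identity and $\langle b(y)-b(z),y-z\rangle\le\kappa|y-z|^2$, then (3) holds, because the Jacobian of the stochastic flow has norm at most $e^{\kappa t}$. Thus $\kappa=0$ serves for Brownian motion with a constant drift or in a convex potential.

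Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $Y$ be a one-dimensional Brownian motion from $0$, run with the clock $v(t)=\int_0^te^{-2\kappa u}du$, and put

$$U_t=\Phi\big(-Y_t/\sqrt{v(t)}\big).$$

Each $U_t$ is uniform on $(0,1)$. Let $q_t$ be the nonincreasing function for which $q_t(U_t)$ has the law of $\gamma(t,X_t)$, and define

$$V^*=\sup_{\tau'}E\int_{(0,\tau']}q_t(U_t)\,m(dt), \tag{4}$$

where $\tau'$ ranges over bounded stopping times of $Y$. This is a one-dimensional problem, and it depends on $X$ only through $\kappa$ and the fixed-time laws of the gain.

The first lemma is a version of Borell's inequality. Its proof combines a gradient estimate of Bakry and Ledoux [1] with a martingale comparison of the kind used by Hajek [11] and Eldan [9].

**Lemma 2.1:**

Let $0<s<t$, let $h$ be Borel with values in $[0,1]$, and let $p=E^xh(X_t)$. Then for every real $k$,

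$$E^x\big(P_{t-s}h(X_s)-k\big)^+\le E\big(P(U_t\le p\mid U_s)-k\big)^+. \tag{5}$$

**Proof:**

By approximation in $L^1$ of the law of $X_t$, we may take $h\in C_b^\infty$ with values in $[\varepsilon,1-\varepsilon]$. We may also replace $(\cdot-k)^+$ by a smooth convex function $\psi$.

Let $I=\varphi\circ\Phi^{-1}$, so that $I''=-1/I$. Fix $r>0$ and put $j(u)=P_u[I(P_{r-u}h)]$. Itô's formula, the Schwarz inequality and (3) give

$$-2jj'=j\,P_u\!\left[\frac{|DP_{r-u}h|^2}{I(P_{r-u}h)}\right]\ge\big(P_u|DP_{r-u}h|\big)^2\ge e^{-2\kappa u}|DP_rh|^2 .$$

Integrating over $[0,r]$ yields $|DP_rh|^2\le I(P_rh)^2/v(r)$. Hence the martingale $N_u=P_{t-u}h(X_u)$, $0\le u\le s$, satisfies

$$d\langle N\rangle_u\le I(N_u)^2\,du/v(t-u). \tag{6}$$

For a suitable constant $a$,

$$N'_u=P(U_t\le p\mid Y_u)=\Phi\big((Y_u-a)/\sqrt{v(t)-v(u)}\big).$$

This martingale also starts at $p$. It satisfies (6) with equality, since $v(t)-v(u)=v'(u)v(t-u)$.

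Put $\Psi(u,n)=E[\psi(N'_s)\mid N'_u=n]$. With $Z$ standard normal and $\eta^2=(v(s)-v(u))/(v(t)-v(u))$, we have

$$\Psi(u,\Phi(z))=E\,\psi\Big(\Phi\Big(\frac{z+\eta Z}{\sqrt{1-\eta^2}}\Big)\Big).$$

Differentiating and using the symmetry of the bivariate normal density,

$$\Psi_n(u,\Phi(z))=E\,\psi'\big(\Phi(\sqrt{1-\eta^2}\,z+\eta Z)\big).$$

This is nondecreasing in $z$, so $\Psi$ is convex in $n$. Also $\Psi_u+I(n)^2\Psi_{nn}/(2v(t-u))=0$. By (6), $\Psi(u,N_u)$ is a supermartingale, and so $E\psi(N_s)\le\Psi(0,p)=E\psi(N'_s)$.

Q.E.D.

**Lemma 2.2:**

Let $\tau$ be a stopping time of $X$ with values in $\{t_1,\dots,t_n\}$, where $0<t_1<\dots<t_n$. There is a stopping time $\tau'$ of $Y$, with the same law, such that

$$E^x[h(X_t);\tau\ge t]\le P\big(U_t\le E^xh(X_t),\ \tau'\ge t\big) \tag{7}$$

for all $t>0$ and all Borel $h$ with values in $[0,1]$.

**Proof:**

Let $\tau'$ be the first $t_i$ at which $U_{t_i}>u_i$. Choose the thresholds $u_i$ successively so that $P(\tau'>t_i)=P^x(\tau>t_i)$. This is possible because $U_{t_i}$ has no atoms.

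Given events $A$ for $X$ and $A'$ for $Y$, write $C_t(p)=P(U_t\le p,A')$. Call the pair *ordered at $t$* if $C_t$ is concave and

$$E^x[h(X_t);A]\le C_t(E^xh(X_t))$$

for every $h$ as above. The pair of sure events is ordered at all times. By induction, it suffices to show that order survives the passage of time and the decision at $t_i$.

*Passage of time.* Suppose that $A,A'$ are determined by time $s$ and ordered at $s$, and let $t>s$. By the Markov property, $C_t'(u)=E[C_s'(U_s)\mid U_t=u]$. The conditional law of $U_s$ increases stochastically with $u$, so $C_t$ is concave.

Write $C_s(p)=\int\min(p,a)\,\nu(da)$, where $\nu$ is a positive measure on $(0,1]$. Let $p=E^xh(X_t)$, $N=P_{t-s}h(X_s)$ and $N'=P(U_t\le p\mid U_s)$. Then

$$E^x[h(X_t);A]=\int_0^1P^x(N>k,A)\,dk\le\int_0^1C_s(P^x(N>k))\,dk. \tag{8}$$

For each $a$,

$$\int_0^1\min(P^x(N>k),a)\,dk=\min_{0\le k\le1}\big[ak+E^x(N-k)^+\big].$$

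By Lemma 2.1, therefore, the last integral in (8) does not decrease when $N$ is replaced by $N'$. Since $N'$ is a nonincreasing function of $U_s$, the resulting integral equals $E[N';A']=C_t(p)$.

*The decision at $t_i$.* Here the pair $\{\tau\ge t_i\},\{\tau'\ge t_i\}$ is replaced by $\{\tau>t_i\},\{\tau'>t_i\}$. Let $\pi_i$ be the common probability of the new events. Then $C_{t_i}(p)$ becomes

$$C_{t_i}(\min(p,u_i))=\min(C_{t_i}(p),\pi_i),$$

which is concave. The quantity $E^x[h(X_{t_i});\tau>t_i]$ is bounded both by its former value and by $\pi_i$. So the new pair is ordered.

Q.E.D.

**Theorem 2.3:**

Under (3), $V\le V^*$.

**Proof:**

Let $\tau,\tau'$ be as in Lemma 2.2 and write $\gamma_t=\gamma(t,X_t)$. For $m$-almost every $t$,

$$E^x[\gamma_t;\tau\ge t]=\int_{-\infty}^{\infty}\Big(P^x(\gamma_t>k,\tau\ge t)-1_{\{k<0\}}P^x(\tau\ge t)\Big)dk .$$

The same formula holds for $q_t(U_t)$ and $\tau'$. Up to a null set, $\{q_t(U_t)>k\}=\{U_t\le P^x(\gamma_t>k)\}$. Thus (7) and the equality of the laws of $\tau$ and $\tau'$ give

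$$E^x[\gamma_t;\tau\ge t]\le E[q_t(U_t);\tau'\ge t].$$

Integrating against $m$ shows that $\tau$ earns at most $V^*$.

For a general bounded $\tau$, let $\tau_n$ be the least multiple of $2^{-n}$ exceeding $\tau$. Then $1_{\{\tau_n\ge t\}}\downarrow1_{\{\tau\ge t\}}$ for every $t$, and dominated convergence applies.

Q.E.D.

In words, once the law of the gain at each time is fixed, watching the process is most useful when the gain is an increasing function of a single Gaussian coordinate. The next result shows that this is all the fixed-time laws can tell us.

**Proposition 2.4:**

(i) For any prescribed laws of the gain, $V=V^*$ is attained by the process $dX=\kappa X\,dt+dW$ on the line, started at $0$.

(ii) Let $m$ be Lebesgue measure on $(0,T]$, and let $\mu_t$ be the prescribed mean at time $t$. The infimum of $V$ over all problems satisfying (3) with the prescribed laws is the fixed-time value $\max_{t\le T}\int_0^t\mu_s\,ds$.

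(iii) Let $\sigma$ be the identity and fix $\kappa$. If $V\le V^*$ for all $x,\gamma,m$, then (3) holds.

**Proof:**

(i) The process $e^{-\kappa t}X_t$ is a copy of $Y$, so we may take $q_t(U_t)$ as the gain.

(ii) Constant times give the lower bound. For the reverse, use the process in (i) with gains $\gamma^n_t=q_t(\{nU_t\})$, where braces denote the fractional part. These have the prescribed laws.

Fix $\delta>0$, and let $\mathcal G_t$ be the history up to time $(t-\delta)^+$. Given $\mathcal G_t$, the variable $U_t$ has a density. The Riemann–Lebesgue lemma and truncation then give $E[\gamma_t^n\mid\mathcal G_t]\to\mu_t$ in $L^1$. For every $\tau\le T$,

$$E\int_0^\tau(\gamma^n_t-\mu_t)\,dt\le\int_0^TE\big|E[\gamma_t^n\mid\mathcal G_t]-\mu_t\big|\,dt+E\int_\tau^{(\tau+\delta)\wedge T}|\gamma^n_t-\mu_t|\,dt.$$

The first term tends to zero. The second tends to zero with $\delta$, uniformly in $n$ and $\tau$, because the integrands all have the same distribution under $dt\,dP$.

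(iii) Let $s<t$ and $m=\delta_s+\delta_t$. Take $\gamma(s,\cdot)=-k$ and $\gamma(t,\cdot)=h$, with $h\ge0$ bounded. Deciding just before time $s$ whether to continue to $t$ shows that

$$E^x(P_{t-s}h(X_s)-k)^+\le V\le V^*\le E\big(E[q_t(U_t)\mid Y_s]-k\big)^+.$$

This holds for all $k$, and the two conditional expectations have equal means, so their variances are ordered. The maximal correlation of $Y_s$ and $Y_t$ is $\sqrt{v(s)/v(t)}$. Hence

$$\operatorname{Var}P_{t-s}h(X_s)\le\frac{v(s)}{v(t)}\operatorname{Var}h(X_t),$$

and this extends to square integrable $h$. Thus for each unit vector $e$, the squared correlation of $e\cdot X_s$ and $e\cdot X_{2s}$ is at most

$$v(s)/v(2s)=\tfrac12(1+\kappa s)+o(s).$$

On the other hand, $X_t-E^xX_t=W_t+\nabla b(x)\int_0^tW_u\,du+O_{L^2}(t^2)$. This makes the squared correlation $\frac12(1+s\langle e,\nabla b(x)e\rangle)+o(s)$. So $\langle e,\nabla b(x)e\rangle\le\kappa$, which implies (3).

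Q.E.D.

**Example 1:**

Let $A_t$ be the value of a basket of correlated lognormal assets paying no dividends, with interest rate $r\ge0$. Since $e^{-rt}A_t$ is a martingale, the American put with strike $K$ and maturity $T$ is worth

$$K-A_0+\sup_{\tau\le T}E\Big[-\int_0^\tau rKe^{-rt}dt+e^{-rT}(A_T-K)^+1_{\{\tau=T\}}\Big].$$

Apply Theorem 2.3 to the driving Brownian motion, giving $m$ an atom at $T$. The put is then worth no more than in the one-factor martingale model where $A_T$ is an increasing function of $Y_T$ with the same law. This is Bass's construction [3]. The bound uses only the European prices for maturity $T$, whatever the number of assets.

## 3. SETS WHICH LEAK

Suppose now that (3) holds with $\kappa=0$. For a nondecreasing function $G$ with $\int(1+z^2)|G(z)|\varphi(z)\,dz<\infty$, put

$$\Lambda(G)=\frac1{\varphi(1)}\int_1^\infty G(z)(z^2-1)\varphi(z)\,dz. \tag{9}$$

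This is an average of $G$, since $(z^2-1)\varphi(z)$ is the derivative of $-z\varphi(z)$. Write $Z_t=Y_t/\sqrt t$.

**Lemma 3.1:**

The supremum of $E\int_0^{\tau}G(Z_t)\,dt/E\tau$, over bounded stopping times with $E\tau>0$, is $\Lambda(G)$.

**Proof:**

First let $G$ be bounded, and write $\Lambda=\Lambda(G)$ and $Q(z)=z^2-1$. For $z>1$ define

$$J(z)=\int_1^z(\Lambda-G)Q\varphi,\qquad h(z)=Q(z)\int_1^z\frac{2J}{Q^2\varphi},$$

and let $h=0$ on $(-\infty,1]$. Since $\Lambda-G$ is nonincreasing and $J(\infty)=0$, we have $J\ge0$. Also $J=O((z-1)^2)$ near $1$, and $J=O(z\varphi(z))$ at infinity. It follows that $0\le h\le CQ^+$ for some constant $C$, and that $h'$ is locally Lipschitz and of linear growth.

Since $Q+\frac12(Q''-zQ')=0$, differentiation gives

$$h+\tfrac12(h''-zh')=(\Lambda-G)1_{\{z>1\}}\quad\text{a.e.}$$

Itô's formula for $th(Z_t)$ now yields, for bounded $\tau$,

$$E\int_0^\tau(\Lambda-G(Z_t))1_{\{Z_t>1\}}\,dt=E[\tau h(Z_\tau)]\ge0. \tag{10}$$

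As $G\le\Lambda$ on $(-\infty,1]$, the upper bound follows.

For the lower bound, let $\tau$ be the first time $t\ge1$ at which $Z_t\le1$. Then $E\tau=\infty$ (compare Shepp [18]). Indeed, otherwise Wald's identity would give $E[Y_\tau^2-\tau\mid Y_1]=Y_1^2-1>0$ on $\{Y_1>1\}$, whereas $Y_\tau^2=\tau$ there.

Up to time $\tau$, the process $(Y_t^2-t)^+$ is a martingale on $\{Y_1>1\}$ for $t\ge1$. So at $\tau\wedge n$ the right side of (10) is at most $CE(Y_1^2-1)^+$. Before $\tau$, the event $Z_t\le1$ occurs only for $t\le1$. Thus $E\int_0^{\tau\wedge n}(\Lambda-G(Z_t))\,dt$ stays bounded while $E(\tau\wedge n)\to\infty$.

For unbounded $G$, truncate. The upper bound passes to the limit by dominated convergence. The lower bound does so because, along the rules just used, truncation from below affects only $t\le1$.

Q.E.D.

**Theorem 3.2:**

Assume (3) with $\kappa=0$. Suppose that for each $t>0$ the gain $g(X_t)$ is stochastically no larger than $G(Z)$, where $Z$ is standard normal. Then for all $\lambda\ge0$ and bounded $\tau$,

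$$E^x\int_0^\tau e^{-\lambda t}g(X_t)\,dt\le\Lambda(G)\,E^x\int_0^\tau e^{-\lambda t}dt. \tag{11}$$

In particular, $x$ is a stopping state if $\Lambda(G)\le0$. If $\Lambda(G)>0$, there is an undiscounted problem satisfying these hypotheses in which $x$ is not a stopping state.

**Proof:**

For $\lambda=0$, apply Theorem 2.3 to $g-\Lambda(G)$. The rearranged gain is at most $G(Z_t)-\Lambda(G)$, so $V^*=0$ by Lemma 3.1. For $\lambda>0$, apply this to $\tau\wedge u$ and integrate against $\lambda e^{-\lambda u}du$.

For the last assertion take $X_t=(t,Y_t)$ and $g(t,y)=G(y/\sqrt t)$, and use Lemma 3.1.

Q.E.D.

**Example 2:**

Suppose that $g\le-b$ on a set $B_0$ and $g\le a$ elsewhere, with $a,b>0$. Suppose also that $P^x(X_t\notin B_0)\le p$ for every $t>0$, where $p=\Phi(-z)$ and $z\ge1$. Taking $G=-b+(a+b)1_{(z,\infty)}$, we find that $x$ is a stopping state whenever

$$z\varphi(z)\le\frac{b}{a+b}\,\varphi(1).$$

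Closedness is the case $p=0$. When $a=b$, a leak of $2.7$ per cent is allowed, in any dimension. As $b/a\to\infty$, the allowed leak rises to $\Phi(-1)$, about $15.9$ per cent.

**Example 3:**

For $G(z)=\mu+sz$ with $s\ge0$, formula (9) gives $\Lambda=\mu+2s$. So if the gain is at all times dominated by one normal law whose mean is at least two standard deviations below zero, one should stop. The number two cannot be reduced.

**Remark:**

For general Markov processes no leak can be allowed. Let a chain leave $x$ at rate one and enter one of two absorbing states, with probabilities $p$ and $1-p$. Let $g=1$ in the first of these and $g=-1$ elsewhere. The leak never exceeds $p$, yet the undiscounted value is infinite for every $p>0$.

## 4. THE FIXED-TIME LOOK-AHEAD RULE

Let $X$ be standard Brownian motion in $\mathbb R^d$, $d\ge2$. Let $g=\alpha-c$, where $\alpha\ge0$ is Borel and $c$ is a positive constant. For instance, $\alpha=\frac12\Delta f$ with $f$ subharmonic. We show that the means $P_t\alpha(x)$ now suffice.

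Let $\beta=\arccos d^{-1/2}$, and put

$$K_d=\frac{(d-1)\int_0^\pi\sin^{d-2}\theta\,d\theta}{\sin^{d-1}\beta\,\cos\beta}=2\sqrt{\pi d}\,\Big(\frac d{d-1}\Big)^{\frac{d-1}2}\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}. \tag{12}$$

Thus $K_2=2\pi$, $K_3=6\sqrt3$, and $K_d\sim\sqrt{2\pi e}\,d$.

We take $x=0$. Let $k(|y|)$ be the Newtonian kernel, logarithmic if $d=2$, normalized by $\frac12\Delta k=-\delta_0$. The Green function of the ball of radius $R$ with pole $0$ is $k_R(r)=(k(r)-k(R))^+$. It has integral $R^2/d$ over $\mathbb R^d$.

Start a Brownian motion in $\mathbb R^{d+2}$ on the axis of a circular cone of half-angle $\beta$, at unit distance from the vertex. Let $\rho$ be its distance from the vertex when it leaves the cone.

**Lemma 4.1:**

Let $\tau$ be a bounded stopping time plus a positive constant, and let $R=|X_\tau|$. The measure $E\int_0^\tau1_{\{X_t\in dy\}}dt$ has a density $u$ satisfying

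$$u(y)\le K_d\cos\beta\;E\big[\rho^{-1}k_R(\rho|y|)\big],\qquad y\ne0, \tag{13}$$

where $\rho$ and $R$ are independent.

**Proof:**

Dynkin's formula gives $u(y)=k(|y|)-Ek(|y-X_\tau|)$. The variable $X_\tau$ has a smooth, rapidly decreasing density. So $u$ is smooth, nonnegative and subharmonic away from $0$. By Newton's theorem, its mean over the sphere of radius $r$ is $Ek_R(r)$. If $\tau\le T$ and $p_t$ is the heat kernel, then

$$u(y)\le T^{1/4}\int_0^\infty t^{-1/4}p_t(y)\,dt=C|y|^{3/2-d}.$$

Fix a unit vector $e$. Let $\bar u(r,\theta)$ be the mean of $u$ over the points of norm $r$ at angle $\theta$ from $e$, and put

$$w(r,\theta)=\frac{d-1}{r\sin^{d-1}\theta}\int_0^\theta\bar u(r,\vartheta)\sin^{d-2}\vartheta\,d\vartheta .$$

This is smooth and even in $\theta$ for $|\theta|<\pi$, and $w(r,0)=u(re)/r$. We regard it as an axially symmetric function on $\mathbb R^{d+2}$.

We claim that $w$ is subharmonic there. Put $\tilde w=rw$. The radial part of the Laplacian of $w$ in $\mathbb R^{d+2}$ is

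$$\frac1r\Big(\tilde w_{rr}+\frac{d-1}r\tilde w_r-\frac{d-1}{r^2}\tilde w\Big).$$

For the angular part, direct differentiation gives

$$\frac{(\sin^d\theta\;\tilde w_\theta)_\theta}{\sin^d\theta}=(d-1)\Big(\frac{\bar u_\theta}{\sin\theta}+\tilde w\Big).$$

The undifferentiated terms cancel, leaving

$$\Delta_{d+2}w=\frac{d-1}{r\sin^{d-1}\theta}\int_0^\theta(\Delta_d\bar u)\sin^{d-2}\vartheta\,d\vartheta\ge0 .$$

Run Brownian motion in $\mathbb R^{d+2}$ from $(r,0)$ until $\theta=\beta$. In this cone $0\le w\le Cr^{1/2-d}$, while $r^{-d}$ is superharmonic. Hence $w$ along the stopped path is a uniformly integrable submartingale, and

$$u(re)/r\le Ew(r\rho,\beta).$$

Since $\bar u\ge0$, we may enlarge the range of integration in $w(r\rho,\beta)$ from $[0,\beta]$ to $[0,\pi]$. This gives (13).

Q.E.D.

Let $\nu_1<\nu_2<\cdots$ be the Dirichlet eigenvalues of $-\Delta$ on the cap $\{\theta<\beta\}$ of the sphere $S^{d+1}$, restricted to functions of $\theta$.

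**Lemma 4.2:**

$\nu_j\le(4j-1)(4j-1+d)$ for all $j\ge1$.

**Proof:**

Let $n=4j-1$, and let $P$ be the Gegenbauer polynomial of degree $n$ and index $d/2$. Then $P(\cos\theta)$ is an eigenfunction on the whole sphere with eigenvalue $n(n+d)$. By Sturm's theorem, it suffices to find $j$ of its zeros in $(0,\beta]$.

The function $F(\omega)=\cos^{d/2}\omega\;P(\sin\omega)$ vanishes at $0$ and has $2j-1$ zeros in $(0,\pi/2)$. By [19, §4.7],

$$F''+\Big[\Big(n+\frac d2\Big)^2-\frac{d(d-2)}{4\cos^2\omega}\Big]F=0 .$$

For $d\ge2$ the bracket is at most $n^2+nd+d/2\le\frac d2(n+1)^2=8dj^2$. Consecutive zeros are therefore at least $\pi/(j\sqrt{8d})$ apart, and the $j$th positive zero is at least $\pi/\sqrt{8d}$.

By convexity of the arcsine on $[0,2^{-1/2}]$,

$$\pi/\sqrt{8d}\ge\arcsin d^{-1/2}=\pi/2-\beta.$$

So the zeros numbered $j,\dots,2j-1$ all correspond to $\theta\le\beta$.

Q.E.D.

Let $\xi$ be a random vector with density $d\,k_1(|y|)$. Let $\Theta$ have density $\frac2\pi(1-\cos(1/t))$ on $t>0$. Let $H$ have the beta distribution with parameters $1$ and $(d-2)/4$, with $H=1$ when $d=2$. All auxiliary variables below are independent of one another and of $X$.

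**Lemma 4.3:**

We have $E\rho^{-d-1}=1/\cos\beta$. Let $\tilde\rho$ have the law of $\rho$ reweighted by $\rho^{-d-1}\cos\beta$. Then $\xi/\tilde\rho$ has the law of $X_S$, where $S=C\sqrt H\,\Theta$ for some positive random variable $C$.

**Proof:**

Let $\zeta$ be the time taken by spherical Brownian motion on $S^{d+1}$ to leave the cap from its centre. The skew product representation gives $\log\rho=W'_\zeta+d\zeta/2$, with $W'$ an independent linear Brownian motion. So

$$E\rho^{-a}=Ee^{a(a-d)\zeta/2}.$$

The function $\cos\theta$ is positive on the closed cap and has eigenvalue $d+1$. Hence $\nu_1>d+1$ and $Ee^{(d+1)\zeta/2}=1/\cos\beta$. This proves the first claim.

We use Kent's theorem [14]: the passage time of a one-dimensional diffusion from an entrance boundary to an interior point is a sum of independent exponential variables, whose rates are the eigenvalues of the negative generator killed at that point. For $\zeta$ the rates are $\nu_j/2$. Put $\ell_j=\nu_j-d-1$. For $p$ near $0$ we obtain

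$$E\tilde\rho^{-p}=\prod_j\Big(1-\frac{p(p+d+2)}{\ell_j}\Big)^{-1}.$$

Thus $-\log\tilde\rho$ is a Brownian motion with drift $1+d/2$, evaluated at a sum of independent exponential variables with rates $\ell_j/2$.

Lemma 4.2 says that $\ell_j\le(4j-2)(4j+d)$. An exponential variable is, in law, the sum of one with a larger rate and an independent nonnegative variable. Consequently $1/\tilde\rho$ is, in law, a product $A_0A_1$ of independent positive variables, where

$$EA_0^p=\prod_j\frac{(4j-2)(4j+d)}{(4j-2-p)(4j+d+p)}=\frac{\Gamma(\frac12-\frac p4)\,\Gamma(1+\frac{d+p}4)}{\sqrt\pi\,\Gamma(1+\frac d4)}.$$

Since $E|\xi|^p=2d/((p+2)(p+d))$,

$$E|A_0\xi|^p=\frac2{p+2}\,\frac{\Gamma(\frac12-\frac p4)\,\Gamma(\frac{d+p}4)}{\sqrt\pi\,\Gamma(\frac d4)}. \tag{14}$$

On the other hand, standard integrals and the duplication formula give

$$E|X_1|^p=2^p\,\frac{\Gamma(\frac{d+p}4)\,\Gamma(\frac{d+p+2}4)}{\Gamma(\frac d4)\,\Gamma(\frac{d+2}4)},\qquad EH^{p/4}=\frac{\Gamma(1+\frac p4)\,\Gamma(\frac{d+2}4)}{\Gamma(\frac{d+p+2}4)},$$

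$$E(\Theta/2)^{p/2}=2^{-p}\,\frac2{p+2}\,\frac{\Gamma(\frac12-\frac p4)}{\sqrt\pi\,\Gamma(1+\frac p4)}.$$

The product of these three expressions is (14). Both $A_0\xi$ and $X_{\sqrt H\Theta/2}$ are rotation invariant, so they have the same law. Take $C=A_1^2/2$.

Q.E.D.

**Theorem 4.4:**

Let $X$ be Brownian motion in $\mathbb R^d$, $d\ge2$. For every Borel $\alpha\ge0$ and every stopping time $\tau$ of finite mean,

$$E^x\int_0^\tau\alpha(X_t)\,dt\le K_d\,E^x\tau\;\sup_{t>0}P_t\alpha(x), \tag{15}$$

and $K_d$ is the least possible constant. If $L_d$ is the least constant in

$$E^x\int_0^\tau\alpha(X_t)\,dt\le L_d\,E^x\tau\;\sup_{t>0}\frac1t\int_0^tP_s\alpha(x)\,ds, \tag{16}$$

then $K_d\le L_d\le1.18K_d$, and $L_d/K_d\to1$ as $d\to\infty$.

**Proof:**

Take $x=0$. Replacing $\tau$ by $(\tau\wedge n)+1/n$ and passing to the limit, we may assume that Lemma 4.1 applies.

For fixed $R$ and $\rho$, the function $k_R(\rho|y|)$ is $\rho^{-d}R^2/d$ times the density of $R\xi/\rho$. Also $ER^2=dE\tau$. Let $\tilde R$ have the law of $R$ reweighted by $R^2/ER^2$. Then (13) says that $u$ is at most $K_dE\tau$ times the density of $\tilde R\xi/\tilde\rho$. By Lemma 4.3,

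$$E\int_0^\tau\alpha(X_t)\,dt\le K_d\,E\tau\;E\big[P_S\alpha(0)\big],\qquad S=\tilde R^2C\sqrt H\,\Theta. \tag{17}$$

This proves (15).

*The upper bound for $L_d$.* Suppose that a positive random variable has a density lying below a nonincreasing function of integral $\omega$. That function is a mixture of indicators of intervals $(0,t)$. So if $S$ is any independent multiple of this variable, then $EP_S\alpha(0)$ is at most $\omega$ times the supremum in (16).

The density of $\Theta$ is at most $4/\pi$ everywhere and decreases on $[1/\pi,\infty)$. We may therefore take

$$\omega=\frac4{\pi^2}+\frac2\pi\int_0^\pi\frac{1-\cos y}{y^2}\,dy=\frac2\pi\int_0^\pi\frac{\sin y}y\,dy<1.18 .$$

For large $d$, use instead $\frac12\sqrt{dH}\,\Theta$. Its density is

$$\frac4\pi\,\frac{d-2}d\int_0^{\sqrt d/2}\Big(1-\frac{4y^2}d\Big)^{(d-6)/4}\big(1-\cos(y/t)\big)\,dy .$$

The power in the integrand tends to $e^{-y^2}$, and is at most $e^{-y^2/2}$ for $d\ge12$. Hence this density differs by at most $o(1)\min(1,t^{-2})$ from the decreasing probability density

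$$\frac2{\sqrt\pi}\big(1-e^{-1/(4t^2)}\big).$$

So we may take $\omega=1+o(1)$.

*Sharpness.* Let $\theta$ be the angle from the first axis in $\mathbb R^d$. Let $\alpha\ge0$ depend only on $\theta$, be smooth on the unit sphere, and have spherical mean one. Both suprema in (15) and (16) then equal one.

The function $Q=d\cos^2\theta-1$ is positive on the cap $\{\theta<\beta\}$ of $S^{d-1}$ and vanishes on its boundary. It is the first Dirichlet eigenfunction there, with eigenvalue $2d$, since $r^2Q$ is harmonic. Let $\Lambda$ be the average of $\alpha$ over the cap with weight $Q$. By the Fredholm alternative, there is a smooth $h$ on the closed cap, zero on its boundary, with

$$\tfrac12\Delta(r^2h)=\Lambda-\alpha$$

in the cone $\{\theta<\beta\}$. As $Q'(\beta)\ne0$, we have $|h|\le C'Q$ for some constant $C'$.

Let $\tau$ be the first time $t\ge1$ at which $X_t$ is outside this open cone. On the event that $X_1$ is inside, $r^2Q$ along the path is a nonnegative martingale from time $1$ to time $\tau$, and it ends at zero. As in Lemma 3.1, Wald's identity forces $E\tau=\infty$, while Itô's formula for $r^2h$ shows that $E\int_0^{\tau\wedge n}(\Lambda-\alpha(X_t))\,dt$ stays bounded. Each of the two constants is therefore at least $\Lambda$.

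Finally, $\int_0^\beta Q\sin^{d-2}\theta\,d\theta=\sin^{d-1}\beta\cos\beta$ and $Q(0)=d-1$. As $\alpha$ concentrates near $\theta=0$, the number $\Lambda$ tends to (12).

Q.E.D.

Ross's closedness condition asks that $\alpha(X_t)\le c$ almost surely at all times. By (15), it is enough that $E^x\alpha(X_t)\le c/K_d$ at all times. Inequality (16) gives a guarantee for his fixed-time rule itself.

**Corollary 4.5:**

Let $\lambda=0$, let $\alpha\ge0$ be bounded, and let $V_c(x)$ be the value of (1) at cost $c$. Let $\bar\tau$ be the first entry time to

$$\bar B=\Big\{x:\int_0^tP_s\alpha(x)\,ds\le ct\ \text{ for all }t\Big\}.$$

Then $\{V_c=0\}\subset\bar B\subset\{V_{L_dc}=0\}$. Moreover, if $E^x\bar\tau<\infty$, then

$$E^x\int_0^{\bar\tau}(\alpha(X_t)-c)\,dt\ge V_{L_dc}(x). \tag{18}$$

**Proof:**

The inclusions follow from the definitions and (16).

Put $A_t=\int_0^t(\alpha(X_s)-c)\,ds$. The process $A_{t\wedge\bar\tau}$ is continuous and has integrable supremum in absolute value. By the standard existence theorem for optimal stopping, some $\tau_0\le\bar\tau$ maximizes $E^xA_\tau$ among stopping times $\tau\le\bar\tau$.

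The set $\bar B$ is topologically closed, so $X_{\bar\tau}\in\bar B$. For $y\notin\bar B$, choose measurably a rational $t$ with $E^yA_t>0$. The strong Markov property gives

$$E^yA_{t\wedge\bar\tau}\ge E^yA_t>0.$$

Thus $\tau_0$ could be improved on $\{\tau_0<\bar\tau\}$, and so $\tau_0=\bar\tau$ almost surely.

For any bounded $\tau$, apply (16) to the Brownian motion restarted at $\bar\tau$. This gives

$$E^x\int_0^\tau(\alpha(X_t)-L_dc)\,dt\le E^x\int_0^{\tau\wedge\bar\tau}(\alpha(X_t)-L_dc)\,dt\le E^xA_{\tau\wedge\bar\tau}\le E^xA_{\bar\tau}.$$

Q.E.D.

**Comment:**

Under these assumptions, the fixed-time look-ahead rule earns at least as much as the best rule would earn at $L_d$ times the cost. In the plane, $2\pi\le L_2<7.42$. We have not determined whether $L_d=K_d$ for any finite $d$.

## 5. RATIO CRITERIA

Ross also studied the return per unit time when a stopping problem is repeated from a fixed state. Apart from the fixed charge for restarting, the best such return is the Gittins index

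$$\mathcal I_\lambda g(x)=\sup_\tau\frac{E^x\int_0^\tau e^{-\lambda t}g(X_t)\,dt}{E^x\int_0^\tau e^{-\lambda t}dt},$$

taken here over bounded $\tau$ of positive mean. Our results bound this index by fixed-time quantities.

**Corollary 5.1:**

(i) Under the hypotheses of Theorem 3.2, $\mathcal I_\lambda g(x)\le\Lambda(G)$.

(ii) For Brownian motion in $\mathbb R^d$, $d\ge2$, and Borel $\alpha\ge0$, let $M\alpha=\sup_{t>0}t^{-1}\int_0^tP_s\alpha\,ds$. Then

$$M\alpha\le\mathcal I_0\alpha\le L_d\,M\alpha,\qquad \mathcal I_\lambda\alpha\le\mathcal I_0\alpha\le K_d\sup_{t>0}P_t\alpha .$$

The constants $\Lambda(G)$, $L_d$ and $K_d$ are best possible when $\lambda=0$.

**Proof:**

Part (i) is (11). Constant times give $M\alpha\le\mathcal I_0\alpha$. Integrating the bound for $\tau\wedge u$ against $\lambda e^{-\lambda u}du$ gives $\mathcal I_\lambda\alpha\le\mathcal I_0\alpha$. The remaining assertions are Lemma 3.1 and Theorem 4.4.

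Q.E.D.
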